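# Contextual Combinatorial Volatile Bandits with Few Arms per Round: Regret in Terms of Optimal Rather Than Near-Optimal Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the regret bound of ACC-UCB [Nika et al., 2020] can be improved. That bound, $\tilde O(T^{(\bar D+1)/(\bar D+2)+\epsilon})$, depends on the dimension $\bar D$ of the nearly optimal contexts in $[0,1]^D$. We consider symmetric rewards, at most $M$ available base arms per round of which $K$ are selected, and horizons $T\ge K^D$.

For any fixed arrival sequence, our algorithm has regret $\tilde O((M/K)^{1/(d+2)}(KT)^{(d+1)/(d+2)})$, where $d$ is the dimension of the contexts that are *optimal* in some round. If there are only $N$ such contexts, its regret is $\tilde O(\sqrt{NMT})$. It is told neither $d$ nor $N$.

For additive rewards and $M\ge 2K$, we show that the minimax regret with $N$ optimal contexts and near-optimal contexts of dimension $\bar d$ is $\tilde\Theta(\min\{\sqrt{NMT},(KT)^{(\bar d+1)/(\bar d+2)}\})$. We give two-armed instances on which ACC-UCB has regret $\Omega(T^{(\bar D+1)/(\bar D+2)})$ although $\tilde O(\sqrt T)$ is attainable. Finally, when arrivals may react to the learner, we show for $K=1$ and $M=2$ that adapting to $d$ is impossible, and we find the exact trade-off between the exponents.

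## 1 INTRODUCTION

In a multi-armed bandit over a metric space, the cost of learning is usually measured by the size of the near-optimal region. This measure is called the zooming dimension in [Kleinberg et al., 2008] and the near-optimality dimension in [Bubeck et al., 2011]. The reasoning is that every almost optimal arm must be sampled until it can be ruled out.

In volatile, or sleeping, bandits the available arms change over time [Kleinberg et al., 2010]. The contextual combinatorial volatile bandit (CCV-MAB) attaches a context to each base arm and lets the learner select $K$ base arms per round [Chen et al., 2018, Nika et al., 2020]. The ACC-UCB algorithm of [Nika et al., 2020] has regret exponent $(\bar D+1)/(\bar D+2)$, where the approximate optimality dimension $\bar D$ again measures the near-optimal region. That paper compares this exponent with the lower bound of [Bubeck et al., 2011]. The hard instances behind that lower bound, however, offer an unbounded number of arms at once.

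We show that when few arms are offered at once, it suffices to count the contexts that are actually optimal. Suppose, for instance, that the best available workers on a crowdsourcing platform always come from an unknown pool of $N$ regulars. If the regulars differ in quality, then $\bar D=D$. Yet regret $\tilde O(\sqrt{NMT})$ is attainable, however many slightly worse workers pass through.

### Contribution and Comparison with the Related Works

Under the assumptions of Section 2, which include a symmetric reward and $T\ge K^D$, we prove four results.

1. For fixed arrivals, one algorithm adapts to the covering numbers of the optimal contexts without knowing them (Theorem 1).
2. For additive rewards and $M\ge2K$, we determine the minimax regret with $N$ optimal contexts, up to logarithms, jointly in $N,M,K,T$. For bounded $M/K$, the optimal exponent with $d$-dimensional optimal contexts is $(d+1)/(d+2)$ (Theorem 2).
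3. For reactive arrivals with $K=1$ and $M=2$, regret $T^\theta$ with one optimal context forces regret $T^{1-\theta/(d+1)-o(1)}$ in dimension $d>0$, for $1/2\le\theta<(d+1)/(d+2)$. This trade-off is attained (Theorem 3).
4. The gap lies in ACC-UCB itself and not only in its analysis (Theorem 4).

Table 1: Regret guarantees for changing arm sets.

| Properties | This work | [Nika et al., 2020] | [Slivkins, 2014] | EXP4 over lists | [Nguyen and Mehta, 2024] |
|---|---|---|---|---|---|
| Combinatorial | Yes | Yes | No | No | No |
| Contexts counted | Optimal | Near-optimal | Near-optimal | Optimal | One comparator arm |
| Count needed as input | No | No | No | Yes | – |
| Bound grows polynomially with $M$ | Yes | No | No | Yes | Yes |

Two special cases of our upper bound, both with $K=1$, follow from known tools. With one optimal context, the per-action bound of [Nguyen and Mehta, 2024] gives $\tilde O(\sqrt{MT})$. With $N$ known, EXP4 [Auer et al., 2002] over all ordered lists of $N$ cells gives $\tilde O(\sqrt{NMT})$, using exponentially many experts. Generic model selection cannot remove the need to know $N$, since adapting to nested policy classes is impossible in general [Marinov and Zimmert, 2021].

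Small sets of optimal arms also appear in [Azizi et al., 2022], where the arms are fixed and the means change. The dimension of the maximizers appears in [Potfer and Perchet, 2026] for static Lipschitz bandits, in bounds that still depend on the near-optimal level sets.

Several ingredients come from earlier work. Our randomly triggered exploration is in the spirit of [Auer et al., 2019]. The proof of Theorem 2 uses the change of measure of [Auer et al., 2002]. Theorem 3 combines an adversary that moves on after enough samples, as in [Marinov and Zimmert, 2021], with moment-matching priors, as in [Lepski et al., 1999].

Section 2 gives the model, Section 3 the algorithm, Section 4 the regret bounds and Section 5 the example. Section 6 concludes. Complete proofs are in the appendix.

## 2 PROBLEM FORMULATION

### 2.1 Base Arms, Super Arms and Rewards

A base arm has a context $x\in\mathcal X=[0,1]^D$ and an outcome in $[0,1]$ with mean $\mu(x)$. Given the contexts, outcomes are independent across arms and rounds. Several arms may share a context. A super arm is a set of $K$ base arms, and its expected reward is a function $u\ge 0$ of their $K$ means.

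**Assumption 1.** *The function $\mu$ is 1-Lipschitz in the Euclidean norm.*

**Assumption 2.** *The function $u$ is nondecreasing in each coordinate, $B$-Lipschitz in the $\ell_1$ norm, and symmetric.*

Apart from symmetry, these are the conditions of [Nika et al., 2020]. Symmetry means that the reward does not depend on the order in which a super arm is listed.

### 2.2 The Learning Problem

In round $t$ the learner sees $M^t$ arms with contexts $x^t_m$, where $K<M^t\le M$. It selects a super arm $S^t$ and observes the outcomes of its members. The arrival sequence is fixed in advance, as in [Nika et al., 2020], unless we call it *reactive*. Reactive arrivals may depend on earlier selections. The learner knows $M$ and $T$, and **we assume throughout that $T\ge\max\{2,K^D\}$**.

For a vector $v$ indexed by the available arms, write
$$v(S)=\sum_{m\in S}v_m,\qquad \operatorname{top}(v)=\max_{|S|=K}v(S).$$
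Let $\mu^t_m=\mu(x^t_m)$, and let $u^t(S)$ be the expected reward of $S$ in round $t$. Let $S^{*t}$ attain $\operatorname{top}(\mu^t)$. After sorting, its means dominate those of any other super arm. Hence $S^{*t}$ is optimal, and the regret satisfies
$$R(T):=\sum_{t=1}^T\big(u^t(S^{*t})-u^t(S^t)\big)\le B\sum_{t=1}^T\big(\operatorname{top}(\mu^t)-\mu^t(S^t)\big).\tag{1}$$
Upper bounds on $R(T)$ also bound the $\alpha$-approximation regret for every $\alpha\le1$. Our lower bounds concern $\alpha=1$.

### 2.3 Optimal and Near-Optimal Contexts

Let $\epsilon_h=2^{-h}$. The *cells of depth $h$* partition $\mathcal X$ into cubes of side $\epsilon_h/\lceil\sqrt D\rceil$, so their diameter is at most $\epsilon_h$. Write $c_h(x)$ for the depth-$h$ cell containing $x$, and $N_h(Y)$ for the number of depth-$h$ cells that meet $Y$.

Fix a constant $Q$ that is sufficiently large in terms of $D$. A set $Y$ is *$d$-thin* if $N_h(Y)\le Q2^{hd}$ for all $h\ge0$. The letter $C$ denotes constants depending only on $D$ and $Q$. The notation $\tilde O$ also hides powers of $\log(MT)$.

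**Definition 1.** *A set $W\subseteq\mathcal X$ is a **winner set** if, in every round, some super arm attaining $\operatorname{top}(\mu^t)$ has all its contexts in $W$. The **shortfall** of an arbitrary set $W$ is $\Gamma(W)=\sum_t\gamma^t$, where*
$$\gamma^t=\min_{|S|=K}\Big\{\operatorname{top}(\mu^t)-\mu^t(S)+|\{m\in S:x^t_m\notin W\}|\Big\}.$$

Winner sets have zero shortfall.

Let $\kappa=\min_t u^t(S^{*t})$. Let $\mathcal O_r$ be the set of contexts that belong to some tuple in $\mathcal X^K$ with expected reward at least $\kappa-Br$. For $\alpha=1$, the approximate optimality dimension is
$$\bar D=\limsup_{h\to\infty}h^{-1}\log_2N_h(\mathcal O_{\epsilon_h}).$$
The original definition uses packing numbers and another constant in place of $B$. Neither choice affects the limit. We write $\mathcal I(\bar d)$ for the class of instances with $N_h(\mathcal O_{\epsilon_h})\le Q2^{h\bar d}$ for all $h$. These instances have $\bar D\le\bar d$.

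**Proposition 1.** *The set $\mathcal O_0$ is a winner set. If $\bar D<D$, then so is the set of global maximizers of $\mu$.*

Thus every instance in $\mathcal I(\bar d)$ has a $\bar d$-thin winner set. Moreover, whenever $\bar D$ improves on $D$ and $\mu$ has finitely many maximizers, there is a winner set whose size does not grow with $T$.

## 3 THE LEARNING ALGORITHM

Our algorithm, *Rationed Optimism* (RO), is optimistic about a cell only if the cell has appeared often or has won a lottery. It is pessimistic about all other cells. A rate $\eta$ controls the rationing, and it doubles when the data show that rarely seen cells are valuable.

Set
$$A=MT,\qquad H=\lceil\tfrac12\log_2(KT)\rceil,\qquad \Lambda=\lceil10\ln A\rceil,\qquad q_h=\Lambda4^h.$$
Note that $1\le H\le\Lambda$.

**Estimates.** A cell $c$ of depth $h\ge1$ becomes *resolved* at the end of the round in which it has received $q_h$ outcomes. Its estimate $\hat\mu(c)$ is the mean of the first $q_h$ of them, ordered by round and arm index. Cells of depth 0 are resolved from the start, with $\hat\mu=0$. Since $q_H>KT$, no cell of depth $H$ is ever resolved.

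**Rationing.** Every arriving arm draws an independent *ticket*, uniform on $[0,1]$. Let $a^t(c)$ be the number of arms with context in $c$ that arrived in rounds $1,\dots,t$, whether selected or not. A cell $c$ of depth $h\in\{1,\dots,H\}$ is

- *mature* if $\eta\epsilon_h a^t(c)\ge1$;
- *open* if it is mature or one of these $a^t(c)$ arms has a ticket at most $\eta\epsilon_h$.

Cells of depth 0 count as mature and open. Both properties pass to ancestors and persist as $t$ and $\eta$ increase.

**Indices.** Consider an available arm with context $x$. Let $k$ be the largest depth at which $c_k(x)$ is resolved, and let $j$ be the largest depth at which $c_j(x)$ is mature. We call $c_{k+1}(x)$ the arm's *frontier*. Define
$$L=\hat\mu(c_k(x))-2\epsilon_k,\qquad g=L+8\epsilon_k\,\mathbb I\{\text{the frontier is open}\},$$
$$\pi=4\epsilon_j,\qquad b=\tfrac12(g+L-\pi).$$
These give vectors $L^t,g^t,\pi^t,b^t$ in round $t$. The index $g$ drives the selection. The benchmark $b$ penalizes rarely seen arms and serves only to tune $\eta$.

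**Algorithm 1** RO

Initialize $\eta=A^{-1/2}$ and $Z=0$. For $t=1,\dots,T$:

1. Observe the contexts, draw the tickets, and compute $L^t,g^t,b^t$.
2. Select a super arm $S^t$ attaining $\operatorname{top}(g^t)$.
3. For each selected arm whose frontier is open, deposit its outcome in that frontier.
4. Add $Z^t:=L^t(S^t)-\operatorname{top}(b^t)$ to $Z$. If $Z>\eta A$, double $\eta$ and reset $Z$ to 0.

A round takes $O(MH)$ cell lookups and two sorts. A *phase* is a maximal interval of rounds played with the same rate. All rates used belong to $\mathcal R=\{2^iA^{-1/2}:0\le i<T\}$. We write RO($\eta$) for the variant whose rate is frozen at $\eta$. In RO($\infty$), all cells are open.

## 4 REGRET ANALYSIS

### 4.1 Preliminaries

We begin with the event on which the estimates and the tickets behave as expected.

**Lemma 1.** *With probability at least $1-A^{-7}$, the following event $\mathcal F$ occurs.*

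- *Every resolved cell $c$ of depth $h$ has $|\hat\mu(c)-\mu(x)|\le2\epsilon_h$ for all $x\in c$.*
- *For all $\eta\in\mathcal R$ and $1\le h\le H$, at most $2\eta\epsilon_hA+\Lambda$ tickets are at most $\eta\epsilon_h$.*

*The same holds for RO($\eta$) with $\mathcal R$ replaced by $\{\eta\}$, even under reactive arrivals.*

The next lemma compares the indices with the penalized means $\nu^t=\mu^t-\pi^t$.

**Lemma 2.** *On $\mathcal F$, every available arm, with context $x$, satisfies:*

*(a) $L\le\mu\le L+4\epsilon_k$;*

*(b) $g\ge\mu-4\epsilon_h$ whenever $c_h(x)$ is open, and in particular $g\ge\nu$;*

*(c) $\mu-\frac32\pi\le b\le\frac12(g+\nu)$.*

The cost of optimism is $e^t=g^t(S^t)-L^t(S^t)$. It is controlled by the rate alone.

**Lemma 3.** *On $\mathcal F$, if the rate in round $s$ is $\eta\ge A^{-1/2}$, then $\sum_{t\le s}e^t\le C\Lambda^2\eta A$.*

The cost of pessimism is incurred only on the arms with which we compete.

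**Lemma 4.** *Fix $W$, $\ell\le H$ and a rate $\eta$, and compute every $\pi^t$ with this rate. If each $J^t$ is a set of at most $K$ arms of round $t$ with contexts in $W$, then*
$$\sum_t\pi^t(J^t)\le 8HN_\ell(W)/\eta+4KT\epsilon_\ell.$$

If $\eta$ is too small, the term $N_\ell(W)/\eta$ is far above our target. The last lemma shows that a large loss cannot go unnoticed.

**Lemma 5.** *Fix the arrival sequence, a nonempty $W$ and $\ell\le H$. On $\mathcal F$, outside an event of probability $A^{-7}$, the following holds for every phase $I$. If $\eta$ is its rate and $G_I=\sum_{t\in I}(Z^t+e^t)$, then $G_I\ge0$ and*
$$\sum_{t\in I}\big(\operatorname{top}(\mu^t)-\operatorname{top}(\nu^t)\big)\le5\sum_{t\in I}\gamma^t+8K|I|\epsilon_\ell+16G_I+\frac{16}{\eta}\sqrt{HN_\ell(W)(8\eta G_I+16\Lambda)}.$$

### 4.2 A Regret Bound in Terms of the Optimal Contexts

**Theorem 1.** *Fix any arrival sequence, any nonempty $W\subseteq\mathcal X$ and any integer $\ell\ge0$. With probability at least $1-1/(MT)$, and also in expectation, RO satisfies*
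$$R(T)\le CB\log^{5/2}(MT)\Big(\Gamma(W)+\sqrt{MT\,N_\ell(W)}+KT2^{-\ell}\Big).$$

*Sketch of proof.* A large score $Z$ implies that pessimism is costly, so by Lemma 4 the rate never grows much beyond its ideal value. It remains to control phases whose rate is too small. A cell of $W$ on which pessimism would lose $y\le1/\eta$ wins the lottery early with probability of order $\eta y$. It then contributes order $y$ to $G_I$. Since $G_I=\tilde O(\eta A)$, the squared losses sum to $\tilde O(A)$. By Cauchy–Schwarz, the losses sum to $\tilde O(\sqrt{AN_\ell(W)})$, whatever the rate. Appendix B gives the full proof. ■

**Corollary 1.** *For fixed arrivals, RO has expected regret $\tilde O(B\sqrt{NMT})$ if there is a winner set of $N$ points. If there is a $d$-thin winner set, its expected regret is*
$$\tilde O\big(B(M/K)^{1/(d+2)}(KT)^{(d+1)/(d+2)}\big).$$

By Proposition 1, for bounded $M/K$ this exponent is never worse than that of ACC-UCB. The bound also tolerates exceptions: if $W$ contains the optimal contexts in all but $n$ rounds, then $\Gamma(W)\le Kn$.

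The frozen variants have the following guarantees.

**Proposition 2.** *(a) Let $\eta\ge A^{-1/2}$, and allow reactive arrivals. On $\mathcal F$, for all winner sets $W$ and all $\ell\ge0$, RO($\eta$) satisfies*
$$R(T)\le CB\big(\Lambda^2\eta A+\Lambda N_\ell(W)/\eta+KT2^{-\ell}\big).$$
*(b) On $\mathcal I(\bar d)$, RO($\infty$) has expected regret $\tilde O(B(KT)^{(\bar d+1)/(\bar d+2)})$.*

### 4.3 Minimax Regret

**Theorem 2.** *Let $M\ge2K$, $0\le\bar d\le D$ and $u(y)=B\sum_iy_i$, with fixed arrivals.*

*(a) For every integer $N\ge1$, over the instances in $\mathcal I(\bar d)$ that have a winner set of at most $N$ points, the minimax expected regret is*
$$\tilde\Theta\Big(B\min\big\{\sqrt{NMT},\ (KT)^{(\bar d+1)/(\bar d+2)}\big\}\Big).$$

*(b) For $0\le d\le\bar d$, over the instances in $\mathcal I(\bar d)$ that have a $d$-thin winner set, the minimax expected regret is $\Omega(B(KT)^{(d+1)/(d+2)})$. RO attains it up to a factor $\tilde O((M/K)^{1/(d+2)})$.*

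*The lower bounds use Bernoulli outcomes and lose no logarithmic factor.*

Part (a) identifies when the approximate optimality dimension gives the right rate. Up to logarithms, this happens exactly when $NM/K\gtrsim(KT)^{\bar d/(\bar d+2)}$. Part (b) shows that for bounded $M/K$, the optimal exponent does not depend on $\bar d$ once $d$ is given.

### 4.4 Regret When Arrivals Are Reactive

Lemma 5 needs the arrivals to be independent of the tickets. The next theorem shows that this restriction cannot be removed by any algorithm. A reactive environment has winner set $W$ if $W$ is a winner set on every trajectory.

**Theorem 3.** *Let $K=1$, $M=2$, $u(y)=y$, $0<d\le D$ and $\frac12\le\theta<\frac{d+1}{d+2}$.*

*(a) Fix $\xi>0$ and let $T$ be sufficiently large. Suppose a learner has expected regret at most $T^\theta$ in every reactive environment with a one-point winner set. Then its expected regret is at least $T^{1-\theta/(d+1)-\xi}$ in some reactive environment with a $d$-thin winner set.*

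*(b) RO($T^{\theta-1}$) has expected regret $\tilde O(T^\theta)$ on the first class and $\tilde O(T^{1-\theta/(d+1)})$ on the second.*

Here $1-\theta/(d+1)>(d+1)/(d+2)$. Take $d=D$. Under reactive arrivals, any polynomial improvement over $T^{(D+1)/(D+2)}$ on one-winner instances makes the worst-case exponent larger. Under fixed arrivals, RO has both $\tilde O(\sqrt T)$ regret on one-winner instances and the optimal worst-case exponent.

## 5 AN EXAMPLE

We use the mean function from Example 1 of [Nika et al., 2020], rescaled to satisfy Assumption 1. Let $K=1$, $u(y)=y$, $a>1$ and
$$\mu(x)=\frac12-\frac{\|x\|_2^a}{2aD^{a/2}}.$$

**Theorem 4.** *Run ACC-UCB with an exact oracle and any fixed admissible tree of partitions. For every sufficiently large $T$ there is a fixed arrival sequence with $M=2$ and $\bar D=(1-1/a)D$ on which, with probability at least $1-2T^{-2}$,*
$$R(T)=\Omega\big(T^{(\bar D+1)/(\bar D+2)}(\log T)^{1/(\bar D+2)}\big).$$
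*The constant depends on $a$, $D$ and the tree. On the same sequence, RO has expected regret $\tilde O(\sqrt T)$.*

For $a=2$ and $D=16$, the two exponents are $9/10$ and $1/2$.

## 6 CONCLUSION

With few arms per round, symmetric rewards and fixed arrivals, the minimax regret exponent of CCV-MAB is set by the contexts that are optimal. Rationing optimism attains this exponent without prior knowledge of those contexts. Reactive arrivals rule out such adaptation.

Two questions remain open. For $d>0$, our bounds differ by a power of $M/K$. Also, the two terms in Theorem 2(a) are attained by two different variants of RO, and we do not know whether one untuned learner attains both when $M$ is large.

## APPENDIX: PROOFS

### A Preliminary Results

**Proof of Proposition 1.** The contexts of $S^{*t}$ form a tuple with expected reward at least $\kappa$, so they lie in $\mathcal O_0$. Suppose one of them, $x$, has $\mu(x)<\max\mu$. By monotonicity, $\mathcal O_0$ contains the nonempty relatively open set $\{x':\mu(x')>\mu(x)\}$. Hence $\bar D=D$. ■

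**Proof of Lemma 1.** At most $KT$ cells receive a deposit. List them in order of their first deposit. Whether and where an outcome is deposited is decided before it is observed. So for the $i$th listed cell, the deposited outcomes minus their means are martingale differences, each in an interval of length 1.

By the Azuma–Hoeffding inequality, the probability that this cell is resolved with average noise exceeding $\epsilon_h$ in absolute value is at most $2e^{-2q_h\epsilon_h^2}=2e^{-2\Lambda}$. Means within the cell differ by at most $\epsilon_h$. This gives the first property.

Draw all $A$ potential tickets in advance. The number $X$ of tickets at most $\eta\epsilon_h$ satisfies $\mathbb Ee^X\le e^{(e-1)\eta\epsilon_hA}$. Hence $\mathbb P(X>2\eta\epsilon_hA+\Lambda)\le e^{-\Lambda}$.

The total failure probability is at most $2KTe^{-2\Lambda}+THe^{-\Lambda}\le A^{-7}$. Neither argument requires fixed arrivals. ■

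**Proof of Lemma 2.** Part (a) is immediate from $\mathcal F$.

For (b), if $k\ge h$, then $g\ge L\ge\mu-4\epsilon_h$. If $k<h$, then the frontier contains $c_h(x)$ and is therefore open, so $g\ge\mu$. Taking $h=j$ gives $g\ge\nu$.

The upper bound in (c) follows from $L\le\mu$. If the frontier is open, then $b=L+4\epsilon_k-\pi/2\ge\mu-\pi/2$. Otherwise the frontier is not mature, so $j\le k$ and $b=L-\pi/2\ge\mu-\frac32\pi$. ■

**Proof of Lemma 3.** A selected arm contributes $16\epsilon_h$ to $e^t$ if it deposits at depth $h$, and nothing otherwise. Each cell receives at most $q_h+K$ deposits. Every cell that has received one by round $s$ is open in round $s$. At depth $h$, at most $\eta\epsilon_hA$ cells are mature, so at most $3\eta\epsilon_hA+\Lambda$ are open.

A depth with $4^h\ge K$ therefore contributes at most
$$32\Lambda2^h(3\eta\epsilon_hA+\Lambda)=96\Lambda\eta A+32\Lambda^22^h.$$
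A depth with $4^h<K$ has at most $C2^{hD}$ cells in all. Since $T\ge K^D$, it contributes at most
$$C2^{hD}\cdot\Lambda K\epsilon_h\le C\Lambda K^{(D+1)/2}\le C\Lambda\sqrt{KT}.\tag{2}$$
Sum over $h\le H$, using $H\le\Lambda$, $2^H\le2\sqrt{KT}$ and $\sqrt{KT}\le\sqrt A\le\eta A$. ■

**Proof of Lemma 4.** Arms with $j\ge\ell$ contribute at most $4KT\epsilon_\ell$ in total. Any other arm has $j=h-1$ for some $1\le h\le\ell$. It contributes $8\epsilon_h$ and lies in a depth-$h$ cell that meets $W$ and is not mature in that round. Each such cell accounts for fewer than $1/(\eta\epsilon_h)$ of these arms, so it contributes at most $8/\eta$. There are at most $HN_\ell(W)$ such cells. ■

**Proof of Lemma 5.** Fix a rate $\eta\in\mathcal R$ and an interval $I$, which need not yet be a phase. Compute $\pi^t$ and $\nu^t$ with this rate. They are deterministic, because maturity depends only on the arrivals. All ties below are broken deterministically.

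*Step 1: assigning losses to cells.* Let $S^{\circ t}$ attain the minimum defining $\gamma^t$, and let $J^t$ consist of its arms with contexts in $W$. Let $V^t$ attain $\operatorname{top}(\nu^t)$. Choose a bijection $\sigma:S^{\circ t}\to V^t$ that fixes their intersection, and set
$$\delta^t_m=\mu^t_m-\nu^t_{\sigma(m)}\le5.$$
Then
$$\operatorname{top}(\mu^t)-\operatorname{top}(\nu^t)\le5\gamma^t+\sum_{m\in J^t}\delta^t_m.\tag{3}$$

Consider the pairs $(t,m)$ with $t\in I$, $m\in J^t$ and $\delta^t_m\ge8\epsilon_\ell$. Each has a unique $h\in\{1,\dots,\ell\}$ with $8\epsilon_h\le\delta^t_m<16\epsilon_h$. Assign the pair to the cell $c_h(x^t_m)$. At most $HN_\ell(W)$ cells receive pairs. If a cell $c$ of depth $h$ receives $n_c\ge1$ pairs, put $z_c=\eta\epsilon_hn_c$. Then
$$\sum_{t\in I}\sum_{m\in J^t}\delta^t_m\le8K|I|\epsilon_\ell+\frac{16}\eta\sum_cz_c.\tag{4}$$

*Step 2: the lottery.* Order the pairs of each cell by round. Set $Y_c=1$ if $z_c\ge2$, or if one of the first $\lceil n_c/2\rceil$ pairs has a ticket at most $\eta\epsilon_h$. Set $Y_c=0$ otherwise. Different cells use different tickets, so the $Y_c$ are independent.

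If $z_c<2$, then $\mathbb P(Y_c=1)\ge1-e^{-z_c/2}\ge z_c/4$. For these cells, $X_c=z_cY_c/2$ lies in $[0,1]$ and has mean at least $z_c^2/8$. Also $\mathbb Ee^{-X_c}\le e^{-\mathbb EX_c/2}$. By Markov's inequality, $\sum X_c\ge\frac12\sum\mathbb EX_c-\Lambda$ with probability at least $1-e^{-\Lambda}$. In that case
$$\sum_{c:\,z_c<2}z_c^2\le8\sum_cz_cY_c+16\Lambda.\tag{5}$$
There are at most $T^3$ choices of $(\eta,I)$. So (5) holds for all of them outside an event of probability $A^{-7}$.

*Step 3: open cells raise the score.* Now suppose that $I$ is a phase with rate $\eta$ and that $\mathcal F$ holds. For $t\in I$, Lemma 2(c) gives
$$Z^t+e^t=\operatorname{top}(g^t)-\operatorname{top}(b^t)\ge\tfrac12\big(\operatorname{top}(g^t)-\operatorname{top}(\nu^t)\big).$$
For any $F\subseteq J^t$, the set $F\cup(V^t\setminus\sigma(F))$ has $K$ elements, because $\sigma$ fixes $S^{\circ t}\cap V^t$. Evaluating $g^t$ on this set and using $g^t\ge\nu^t$ yields
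$$Z^t+e^t\ge\frac12\sum_{m\in F}\big(g^t_m-\nu^t_{\sigma(m)}\big).\tag{6}$$

If $Y_c=1$, then $c$ is open from the round of its $\lceil n_c/2\rceil$th pair onward. Indeed, by then it either holds a winning ticket or, when $z_c\ge2$, is mature. So at least $n_c/2$ of its pairs occur while it is open. By Lemma 2(b), each such pair has
$$g^t_m-\nu^t_{\sigma(m)}\ge\delta^t_m-4\epsilon_h\ge4\epsilon_h.$$
Apply (6) in each round, with $F$ the arms of all such pairs in that round, and sum over $I$. We obtain
$$0\le\sum_cz_cY_c\le\eta G_I.\tag{7}$$

*Step 4: conclusion.* Apply (7) to the cells with $z_c\ge2$. Apply Cauchy–Schwarz, (5) and (7) to the others. This gives
$$\sum_cz_c\le\eta G_I+\sqrt{HN_\ell(W)(8\eta G_I+16\Lambda)}.$$
Together with (3) and (4), this proves the lemma. ■

### B Upper Bounds

Since $R(T)\le BKT\le BA$, an event of probability at most $1/A$ adds at most $B$ to the expected regret. It therefore suffices to prove the high-probability bounds.

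**Proof of Theorem 1.** Let $\Phi=\Gamma(W)+\sqrt{AN_\ell(W)}+KT\epsilon_\ell$. Since $KT\epsilon_H\le\sqrt A$, replacing $\ell>H$ by $H$ at most doubles $\Phi$. So assume $\ell\le H$. Assume also $\Phi\le KT$, as the claim is otherwise trivial. We work on the events of Lemmas 1 and 5.

*The rate stays small.* Take $S^{\circ t}$ and $J^t$ as in the proof of Lemma 5. By Lemma 2 and $\pi\le4$,
$$Z^t\le\operatorname{top}(\mu^t)-b^t(S^{\circ t})\le6\gamma^t+\tfrac32\pi^t(J^t).$$
If the rate $\eta$ is doubled, Lemma 4 therefore implies
$$\eta A<6\Gamma(W)+\frac{12HN_\ell(W)}\eta+6KT\epsilon_\ell\le6\Phi+\frac{12H\Phi^2}{\eta A}.$$
This forces $\eta A<10\sqrt H\Phi$. Initially $\eta A=\sqrt A\le\Phi$. Hence every rate used satisfies $\eta A\le20\sqrt H\Phi$. It follows that there are at most $C\Lambda$ phases, and that the sum of $\eta A$ over the phases is at most $40\sqrt H\Phi$.

*The regret of one phase.* Since $L^t\le\mu^t$ and $g^t\ge\nu^t$,
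$$\operatorname{top}(\mu^t)-\mu^t(S^t)\le e^t+\operatorname{top}(\mu^t)-\operatorname{top}(g^t)\le e^t+\operatorname{top}(\mu^t)-\operatorname{top}(\nu^t).\tag{8}$$
Lemma 2 also gives $Z^t\le6K\le6\sqrt A$. Before the last round of a phase $I$, the score is at most $\eta A$. So $\sum_{t\in I}Z^t\le7\eta A$, and Lemma 3 gives $G_I\le C\Lambda^2\eta A$.

Insert this bound into Lemma 5 and use $\eta^2A\ge1$. The sum of (8) over $I$ is then at most
$$5\sum_{t\in I}\gamma^t+8K|I|\epsilon_\ell+C\Lambda^2\eta A+C\Lambda\sqrt{HAN_\ell(W)}.$$
Summing over the phases gives at most $C\Lambda^{5/2}\Phi$. Inequality (1) completes the proof. ■

**Proof of Corollary 1.** For a winner set of $N$ points, take $\ell=H$. For a $d$-thin winner set, let $r=(M/(K^2T))^{1/(d+2)}$. If $r>1$, the bound follows from $R(T)\le BKT$. Otherwise choose $\ell$ with $r\le2^{-\ell}<2r$. ■

**Proof of Proposition 2.** (a) The right side of (8) is at most $e^t+\pi^t(S^{*t})$, and we may choose $S^{*t}$ with contexts in $W$. Apply Lemmas 3 and 4. The case $\ell>H$ follows from the case $\ell=H$, because $KT\epsilon_H\le\eta A$.

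(b) Here $g^t\ge\mu^t$ on $\mathcal F$, so $R(T)\le B\sum_te^t$.

We claim that an arm $m$ depositing at depth $h$ has its context in $\mathcal O_{16\epsilon_h}$. This is clear if $m\in S^{*t}$. Otherwise choose $m'\in S^{*t}\setminus S^t$. Then
$$\mu^t_{m'}\le g^t_{m'}\le g^t_m\le\mu^t_m+16\epsilon_h.$$
So replacing $m'$ by $m$ in $S^{*t}$ loses at most $16B\epsilon_h$, which proves the claim.

Consequently, at most $C2^{h\bar d}$ cells of depth $h$ receive deposits. We bound the depths with $4^h<K$ by (2). At each other depth $h\le\ell$, a cell contributes at most $32\Lambda2^h$. A deposit at a depth above $\ell$ contributes at most $8\epsilon_\ell$. Thus
$$\sum_te^t\le C\Lambda^2\sqrt{KT}+C\Lambda2^{\ell(\bar d+1)}+8KT\epsilon_\ell.$$
Take $2^\ell$ of order $(KT)^{1/(\bar d+2)}$. ■

### C Lower Bounds

Theorems 2 and 3 use the same point sets. For $0\le d\le D$, let $\beta_h=\lceil hd\rceil-\lceil(h-1)d\rceil\in\{0,\dots,D\}$, and define
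$$P(d,\ell)=\Big\{\sum_{h=1}^\ell2^{-h}\omega_h:\ \omega_h\in\{0,1\}^{\beta_h}\times\{0\}^{D-\beta_h}\Big\}\cup\{(1,\dots,1)\}.$$
This set has $2^{\lceil\ell d\rceil}+1$ points, at mutual distance at least $2^{-\ell}$. For every $h$, it is covered by $2^{\lceil hd\rceil}+1$ cubes of side $2^{-h}$. Hence its $\epsilon_h$-neighborhood meets at most $Q2^{hd}$ cells of depth $h$, provided $Q$ is large in terms of $D$. In particular, it is $d$-thin.

**Proof of Theorem 2.** The upper bounds follow from Corollary 1 and Proposition 2(b). We first prove the lower bound in (a).

*Construction.* Let
$$\ell=\Big\lfloor\frac{\log_2(KT)}{\bar d+2}\Big\rfloor,\qquad P=P(\bar d,\ell),\qquad p=(KT)^{\bar d/(\bar d+2)}.$$
Then $2^{-D}p\le|P|\le3p$. Put
$$s=\min\{\lfloor M/K\rfloor,|P|\}\ge2,\qquad n=\min\{N,\lfloor|P|/s\rfloor\},\qquad \Delta=\frac1{16}\sqrt{\frac{sn}{KT}}.$$
We have $n\le\lfloor|P|/2\rfloor\le p\le T$, using $T\ge K^D$. Since $sn\le3p$, we also have $\Delta\le2^{-\ell}/8$.

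Choose $n$ disjoint groups of $s$ points in $P$. Give each group a block of $\tau=\lfloor T/n\rfloor$ consecutive rounds. In each round of its block, offer $K$ arms at each of its points. Any remaining rounds repeat the last group.

Pick one point uniformly and independently from each group, and call the resulting set $W$. Outcomes are Bernoulli with mean
$$\mu(x)=\max\big\{0,\ \tfrac12+\Delta-\operatorname{dist}(x,W),\ \tfrac12-\operatorname{dist}(x,P)\big\}.$$
This function is 1-Lipschitz. It equals $\frac12+\Delta$ on $W$ and $\frac12$ on $P\setminus W$. So $W$ is a winner set with at most $N$ points.

Every round offers $K$ global maximizers, so $\mathcal O_r=\{\mu\ge\frac12+\Delta-r\}$. For $r\le\frac12$, this set lies in the $r$-neighborhood of $P$. At depth 0 there are at most $Q$ cells in all. Hence the instance belongs to $\mathcal I(\bar d)$.

*Change of measure.* Fix a group and the winners of the other groups. Let $\mathbb P_i$ be the law of the history up to the end of its block when its winner is point $i$. Let $\mathbb P_0$ be the law when all its points have mean $\frac12$. Let $T_i$ count the arms selected at point $i$ during the block, so that $\sum_iT_i=K\tau$.

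The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\Delta^2\mathbb E_0T_i$. By Pinsker's and Jensen's inequalities,
$$\frac1s\sum_i\mathbb E_iT_i\le K\tau\Big(\frac1s+\Delta\sqrt{2K\tau/s}\Big)\le\frac34K\tau.$$
Summing over the blocks, the expected regret under the prior is at least
$$\frac{B\Delta nK\tau}4\ge\frac{B\sqrt{snKT}}{128}.$$
Finally, $sn\ge\min\{NM/(2K),|P|/2\}$ and $\sqrt{pKT}=(KT)^{(\bar d+1)/(\bar d+2)}$. This proves (a).

For (b), note that $\mathcal I(d)\subseteq\mathcal I(\bar d)$. By Proposition 1, every instance in $\mathcal I(d)$ has a $d$-thin winner set. Apply (a) with $d$ in place of $\bar d$ and $N=KT$. ■

**Proof of Theorem 3.** Part (b) follows from Proposition 2(a). Take $\ell=H$ for the first class, and $2^{-\ell}\asymp T^{-\theta/(d+1)}$ for the second.

For (a), we may decrease $\xi$ so that $\theta+\xi<\frac{d+1}{d+2}$ and $\xi<\frac{2\theta}{d+1}$. Implicit constants may depend on $D,d,\theta,\xi$.

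*Construction.* Choose $r=2^{-\ell}\asymp T^{-(\theta+\xi)/(d+1)}$. In $P(d,\ell)$, call $(1,\dots,1)$ the *incumbent*, and call the other $n\asymp r^{-d}$ points *challengers*. Set
$$p=\lceil8/\xi\rceil,\qquad\Delta=\frac r{2p},\qquad k=\lfloor r^{-2}T^{-\xi/2}\rfloor,\qquad s=\lfloor T/n\rfloor.$$
Then $n,k\to\infty$ and $nk=o(T)$, so $s\ge2k$ for large $T$. Moreover, $nk\Delta\asymp T^{\theta+\xi/2}$.

The challengers are offered one after another, each alongside the incumbent. A challenger is withdrawn once it has been selected $k$ times or offered $s$ times. This takes at most $ns\le T$ rounds. Any remaining rounds offer two copies of the incumbent.

Outcomes are Bernoulli, and the incumbent has mean $\frac12$. Each challenger independently has mean $\frac12+(1-2i)\Delta$ for a random $i\in\{0,\dots,p\}$. Under prior 0, each odd $i$ has probability $2^{1-p}\binom pi$. Under prior 1, each even $i$ has that probability.

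All these means lie in an interval of length $r$, and the points are $r$-separated. So the means extend to a 1-Lipschitz function from $\mathcal X$ to $[0,1]$. Under prior 0, the incumbent alone is a winner set. Under prior 1, $P(d,\ell)$ is a $d$-thin winner set.

*The two priors cannot be distinguished.* Consider one challenger, and let $y=2\mu-1$, so that $|y|\le2r$. Code its first $k$ outcomes as $\omega\in\{-1,1\}^k$. Their marginal density with respect to the uniform distribution is
$$\sum_{S\subseteq[k]}\mathbb E[y^{|S|}]\prod_{j\in S}\omega_j.$$
We have $\sum_i(-1)^i\binom pif(i)=0$ for every polynomial $f$ of degree below $p$. So the two priors give $y$ the same moments of order below $p$. By Parseval's identity, the squared $L^2$ distance between the two densities is at most
$$4\sum_{j\ge p}\binom kj(2r)^{2j}\le4\sum_{j\ge p}(4T^{-\xi/2})^j=O(T^{-4}).$$
The total variation distance is therefore $O(T^{-2})$ for one challenger, and $O(1/T)$ for all of them together.

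The interaction is a function of these outcomes, the incumbent's outcomes and the learner's randomness. Hence its laws under the two priors are within $O(1/T)$ in total variation.

*The regret.* Let $X$ be the number of challengers that are selected $k$ times. Under prior 0, each selection of a challenger costs at least $\Delta$. So
$$\mathbb EX\le\frac{T^\theta}{k\Delta}=O(nT^{-\xi/2}).$$
Thus $X\le2^{-p-1}n$ with probability $1-o(1)$ under prior 0, and hence also under prior 1.

Under prior 1, with probability $1-o(1)$, at least $2^{-p}n$ challengers have $i=0$ and so beat the incumbent by $\Delta$. When both events hold, at least $2^{-p-1}n$ of these challengers are offered $s$ times and refused at least $s/2$ times. The regret is then at least
$$2^{-p-2}ns\Delta\asymp T^{1-(\theta+\xi)/(d+1)}.$$
Some environment in the support of prior 1 has expected regret at least of this order. Since $d>0$, this exceeds $T^{1-\theta/(d+1)-\xi}$ for large $T$. ■

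**Proof of Theorem 4.** We recall ACC-UCB for $K=1$. It uses nested cells whose diameter at depth $h$ is at most $v_1\rho^h$, where $v_1\ge1$ and $0<\rho<1$. A leaf selected $n$ times has confidence radius $w=\sqrt{2\log T/n}$, and it splits once $w\le v_1\rho^h$. An arm in a leaf of depth $h$ has index
$$\min\{\hat\mu+w,\ \hat\mu'+w'+v_1\rho^{h-1}\}+(1+\lambda)v_1\rho^h.$$
Here primes denote the parent's statistics, $\lambda\ge1$ is a constant of the tree, and the root uses only the first term. After the first round, the arm with the largest index is selected.

*Bounds on the index.* At most $T$ cells are ever sampled, each at most $T$ times. By Azuma–Hoeffding, with probability at least $1-2T^{-2}$, every empirical mean is within its confidence radius of the average of the corresponding true means. A parent always has $w'\le v_1\rho^{h-1}$. On this event, the index of a context $x$ in a leaf of depth $h$ is therefore

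- at least $\mu(x)+\rho^h$;
- at most $\mu(x)+C_1\rho^h$ when $h\ge1$, where $C_1=v_1(4/\rho+1+\lambda)$.

*The arrivals.* The origin will be available in every round. Then $\kappa=\frac12$, and $\mathcal O_r$ is the part of $\mathcal X$ within distance $\Theta(r^{1/a})$ of the origin. So $\bar D=(1-1/a)D$.

For small $r$, the shell $\{x:r/4\le\frac12-\mu(x)\le r/2\}$ contains a cube of side $\Theta(r^{1/a})$. It therefore contains a set $P$ of at least $c_1r^{-\bar D}$ points that are more than $v_1r$ from each other and from the origin. Here $c_1>0$ does not depend on $r$.

Take $r=\rho^\ell$, where $\ell$ is the smallest integer with $c_1r^{-\bar D-2}\log T\ge v_1^2T$. Then $r\asymp(\log T/T)^{1/(\bar D+2)}$. In each round, offer the origin and one point of $P$, cycling through $P$.

*The regret.* For large $T$, each point of $P$ is offered at most $\lceil T/|P|\rceil<2\log T/(v_1r)^2$ times. Its depth-$\ell$ cell contains no other offered context, so that cell never splits. Its index thus always remains at least $\mu+r\ge\frac12+\frac r2$.

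Fix $\ell_0$ with $C_1\rho^{\ell_0}<\frac12$. Once the origin's leaf reaches depth $\ell+\ell_0$, its index is below $\frac12+\frac r2$, and it is never selected again. This happens after at most
$$\sum_{h<\ell+\ell_0}\Big\lceil\frac{2\log T}{(v_1\rho^h)^2}\Big\rceil=O(r^{-2}\log T)=o(T)$$
selections of the origin, where we used $\bar D>0$. Every other round costs at least $r/4$. So $R(T)\ge(1-o(1))Tr/4$, as claimed.

The origin alone is a winner set, so Corollary 1 gives the bound for RO. ■

## References

[Auer et al., 2002] Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1):48–77.

[Auer et al., 2019] Auer, P., Gajane, P., and Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. In *Proc. Conf. Learn. Theory*.

[Azizi et al., 2022] Azizi, M., Duong, T., Abbasi-Yadkori, Y., György, A., Vernade, C., and Ghavamzadeh, M. (2022). Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.

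[Bubeck et al., 2011] Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. (2011). X-armed bandits. *J. Mach. Learn. Res.*, 12:1655–1695.

[Chen et al., 2018] Chen, L., Xu, J., and Lu, Z. (2018). Contextual combinatorial multi-armed bandits with volatile arms and submodular reward. In *Proc. Adv. Neural Inf. Process. Syst.*

[Kleinberg et al., 2008] Kleinberg, R., Slivkins, A., and Upfal, E. (2008). Multi-armed bandits in metric spaces. In *Proc. ACM Symp. Theory Comput.*

[Kleinberg et al., 2010] Kleinberg, R., Niculescu-Mizil, A., and Sharma, Y. (2010). Regret bounds for sleeping experts and bandits. *Mach. Learn.*, 80(2-3):245–272.

[Lepski et al., 1999] Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 113:221–253.

[Marinov and Zimmert, 2021] Marinov, T. and Zimmert, J. (2021). The Pareto frontier of model selection for general contextual bandits. In *Proc. Adv. Neural Inf. Process. Syst.* arXiv:2110.13282.

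[Nguyen and Mehta, 2024] Nguyen, Q. and Mehta, N. A. (2024). Near-optimal per-action regret bounds for sleeping bandits. arXiv:2403.01315.

[Nika et al., 2020] Nika, A., Elahi, S., and Tekin, C. (2020). Contextual combinatorial volatile multi-armed bandit with adaptive discretization. In *Proc. 23rd Int. Conf. Artif. Intell. and Statist.*, PMLR 108.

[Potfer and Perchet, 2026] Potfer, M. and Perchet, V. (2026). Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748.

[Slivkins, 2014] Slivkins, A. (2014). Contextual bandits with similarity information. *J. Mach. Learn. Res.*, 15(1):2533–2568.
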